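# The resolving power of the Chebyshev–Jackson block SS–RR method and the oversampling factor π/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block SS–RR method projects a real symmetric matrix onto the span of $M$ moments of an $n\times\ell$ starting block. In exact arithmetic, $M\ell\ge n_{ev}$ columns can capture the $n_{ev}$ eigenvectors of an interval. This paper asks how many are needed when the moments are Chebyshev–Jackson (CJ) series of degree $d$ and the result must survive small perturbations. We prove that, for large $M$ and $d$ and away from the ends of the interval, there is a critical eigenvalue density, equal to $\ell$ times the smaller of two arcsine densities. If $\ell\ge2$, the starting block is Gaussian and the nearby eigenvalues satisfy a spacing condition with subcritical density, one sweep approximates an eigenvector with exponentially small error. Above the critical density, an exponentially small perturbation of the moment matrix removes a fixed fraction of the eigenvector directions, whatever the starting block. For equally spaced eigenvalues and fixed $\ell\ge 2$, the critical subspace dimension is therefore asymptotic to $\frac\pi2 n_{ev}$. Non-polynomial moments adapted to a positive analytic eigenvalue density lower it to $n_{ev}$. For $\ell=1$, the critical degree doubles in the worst case.

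## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric with spectrum in $[-1,1]$. We consider the computation of its $n_{ev}$ eigenpairs with eigenvalues in $[a,b]\subset(-1,1)$. The block SS–RR method [5, 17] performs the Rayleigh–Ritz projection onto the span of $M$ moments of a block $V\in\mathbb R^{n\times\ell}$. With exact moments, this span is the desired eigenspace as soon as its dimension is $n_{ev}$; see [6].

Jia and Liu [7] replace the contour integrals by CJ series of degree $d$, and the monomial moments by Chebyshev moments. They prove pointwise error bounds of orders $d^{-3}$, $d^{-2}$ and $d^{-1}$, and derive a rule for $d$ that is quadratic in $M$. They remark that $M\ell$ need only slightly exceed $n_{ev}$, and use $M\ell\approx1.5\,n_{ev}$ in their experiments. Their later papers treat spurious Ritz values [8] and the loss of numerical rank under restarting [9]. None of these results says how many eigenvalues given values of $M$, $\ell$ and $d$ can resolve stably.

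Density thresholds are known for related methods. Kuijlaars [12] describes by potential theory the eigenvalues found by the single-vector Lanczos method. Filter diagonalization [14, 19] is governed by a Nyquist-type condition, for which Stroschein, Castaldo and Reiher [18] give error bounds. Their bounds contain a conditioning term that the density condition does not control. For random starting blocks, Chen et al. [2] and Kressner and Shao [11] bound the conditioning of block Krylov matrices. These bounds lose a factor exponential in the Krylov depth, which is too much to locate a threshold. The CJ moments pose a further difficulty: their span is not a Krylov subspace of a filtered block, and the Jackson kernel has algebraic tails.

In this paper we show that the method resolves
$$
\frac{\ell}{\pi}\min\left\{\frac{d}{\sqrt{1-t^2}},\ \frac{M}{\sqrt{(t-a)(b-t)}}\right\} \tag{1.1}
$$
eigenvalues per unit length near $t\in(a,b)$. The statement is asymptotic in $M$ and $d$, excludes a small margin at $a$ and $b$, and has two parts.

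- Suppose that $V$ is Gaussian, $\ell\ge2$, and the nearby eigenvalues satisfy a spacing condition with density below (1.1). Then one sweep has exponentially small error. Clusters of size slightly below $\ell$ are allowed, and no gap at $a$ or $b$ is needed.
- Above (1.1), the search subspace is exponentially unstable for every $V$, hence also after any restart that changes only $V$.

For equally spaced eigenvalues, (1.1) gives the critical dimension $M\ell=\frac\pi2n_{ev}$. The factor $\pi/2$, and its removal by a change of variable, are familiar from spectral methods and quadrature [3, 10]. Stability barriers for equispaced polynomial approximation appear in [16]. We carry the change of variable over to the moments.

The paper is organized as follows. Section 2 describes the method for a general family of moments. Section 3 shows that the CJ moments reproduce certain wave packets with exponential accuracy. Section 4 proves convergence below the critical density, and Section 5 proves the converse results. Section 6 determines the critical parameters, and Section 7 concludes the paper.

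Throughout, $\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ is the Frobenius norm, $\mathcal R(X)$ is the column space of $X$, and $\langle x\rangle$ is the distance from $x\in\mathbb R$ to $2\pi\mathbb Z$. The orthonormal eigenpairs of $A$ are $(\cos\theta_j,x_j)$, with $0\le\theta_1\le\dots\le\theta_n\le\pi$. We put $v_j=V^Tx_j$ and
$$\alpha=\arccos a,\qquad \beta=\arccos b,\qquad w=\alpha-\beta,\qquad R=\min\{dw,M\}.$$
Unless stated otherwise, positive constants $c,C$ depend only on a parameter $\varepsilon\in(0,\frac14]$.

## 2. The CJ–SS–RR method

Let $N=d+2$ and $\alpha_d=\pi/N$. The Jackson factors are $\rho_k=r(k/N)$, $0\le k\le d$, where
$$
r(z)=(1-z)\cos\pi z+N^{-1}\cot\alpha_d\,\sin\pi z. \tag{2.1}
$$
Define $Jg(\theta)=\frac1\pi\int_{-\pi}^{\pi}g(\phi)u_d(\theta-\phi)\,d\phi$, with
$$
u_d(x)=\frac12+\sum_{k=1}^d\rho_k\cos kx=\frac{\sin^2\alpha_d}{2N}\cdot\frac{1+\cos Nx}{(\cos x-\cos\alpha_d)^2}. \tag{2.2}
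$$
The closed form follows by summing the series in the representation $u_d(x)=N^{-1}|\sum_{k=0}^d\sin((k+1)\alpha_d)e^{\mathrm ikx}|^2$; see [7, Section 3]. The operator $J$ multiplies the $k$th Fourier coefficient by $\rho_{|k|}$ for $|k|\le d$, annihilates the others, and does not increase the supremum norm. We write $J^{-1}$ for division by $\rho_{|k|}$.

For a function $P$ on $[a,b]$, let $\widetilde P$ be the even $2\pi$-periodic function that equals $P(\cos\theta)$ on $[\beta,\alpha]$ and vanishes on the rest of $[0,\pi]$. The CJ series of $P$ is the polynomial $F_d(P)$ given by $F_d(P)(\cos\theta)=J\widetilde P(\theta)$.

A *phase* is an increasing bijection $\Phi:[\beta,\alpha]\to[0,\pi]$. It defines the moments and the moment matrix
$$
p_k(\cos\theta)=\cos k\Phi(\theta),\qquad S=\big(F_d(p_0)(A)V,\dots,F_d(p_{M-1})(A)V\big).
$$
The search subspace is $\mathcal R(S)$. Forming $S$ as in [7] takes $d\ell$ matrix-vector products for every phase, since only the scalar series coefficients depend on $\Phi$. The Chebyshev moments of [7] correspond to
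$$
\Phi(\theta)=\arccos\frac{2t-a-b}{b-a},\qquad \Phi'(\theta)=\frac{\sqrt{1-t^2}}{\sqrt{(t-a)(b-t)}},\qquad t=\cos\theta. \tag{2.3}
$$

Let $y=(y_0^T,\dots,y_{M-1}^T)^T$ with $y_k\in\mathbb R^\ell$, and let $P=\sum_ky_kp_k$. The spectral theorem and Parseval's identity give
$$
x_j^TSy=v_j^TF_d(P)(\cos\theta_j),\qquad \|y\|\le\sqrt2\max_{[a,b]}\|P\|. \tag{2.4}
$$

We call $\Phi$ *$\varepsilon$-regular* if $\Theta=\Phi^{-1}$ extends analytically to the complex $\varepsilon$-neighborhood of $[0,\pi]$, with $|\Theta'|\le w/\varepsilon$ there and $\Theta'(\phi)\ge\varepsilon w\sin\phi$ on $[0,\pi]$. This property persists when $\varepsilon$ decreases.

The phase (2.3) is $\varepsilon$-regular for some $\varepsilon=\varepsilon(a,b)$, because $\Theta'(z)=(b-a)\sin z/(2\sin\Theta(z))$. If $[a,b]$ is at distance at least $b-a$ from $\pm1$, then $|\sin\Theta(z)|\asymp(b-a)/w$ in a fixed neighborhood of $[0,\pi]$. In that case $\varepsilon$ can be taken absolute, so our estimates are uniform for narrow intervals.

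Finally, define the *local bandwidth*
$$\Omega(\theta)=\min\{d,\ M\Phi'(\theta)\}.$$
For the phase (2.3), the density $\ell\,\Omega(\theta)/\pi$ in the variable $\theta$ is the density (1.1) in the variable $t$. For an $\varepsilon$-regular phase, Cauchy's estimate gives $|\Theta''|\le Cw$ within distance $\varepsilon/2$ of $[0,\pi]$. Consequently,
$$
c\le w\Phi'\le C,\qquad |\Phi''|\le C\Phi'/w,\qquad cR\le w\Omega\le CR\qquad\text{on }[\beta+\tfrac{\varepsilon w}2,\ \alpha-\tfrac{\varepsilon w}2]. \tag{2.5}
$$

## 3. Wave packets in the span of the CJ moments

The tails of $u_d$ come from the lack of smoothness of $\rho_{|k|}$ at $k=0$ and $|k|=d$. We avoid them by using only intermediate frequencies. In this section the constants may also depend on a parameter $\gamma\in(0,\frac18]$.

For integers $h,s\ge1$, we use the classical window
$$\psi_{h,s}(x)=\Big(\frac1{2h+1}\sum_{|j|\le h}e^{\mathrm ijx}\Big)^s=\sum_{|j|\le sh}\hat\psi_je^{\mathrm ijx}.$$
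Its coefficient sequence is an $s$-fold convolution of uniform distributions. With $\nabla$ the backward difference, we therefore have, for $0\le q\le s$ and real $x$,
$$
\|\nabla^q\hat\psi\|_1\le h^{-q},\qquad \psi_{h,s}(0)=1,\qquad |\psi_{h,s}(x)|\le\min\Big\{1,\Big(\frac{\pi}{h\langle x\rangle}\Big)^s\Big\}. \tag{3.1}
$$

**Lemma 3.1.** *Let $d\ge C$, $\Omega\le d$ and $2sh\le\gamma\Omega$, and let $k$ be an integer with $2\gamma\Omega\le k\le(1-2\gamma)\Omega$. Then $\Lambda=J^{-1}(e^{\mathrm ikx}\psi_{h,s})$ satisfies, for complex $x$,*
$$
|\Lambda(x)|\le C_0\,e^{(1-\gamma)\Omega|\operatorname{Im}x|}\min\Big\{1,\Big(\frac{C_0}{h\langle\operatorname{Re}x\rangle}\Big)^s\Big\},
$$
*where $C_0\ge\pi$ depends only on $\gamma$.*

*Proof.* As $d\to\infty$, the function (2.1) converges locally uniformly to $(1-z)\cos\pi z+\pi^{-1}\sin\pi z$. This limit vanishes at $1$ and has derivative $-\pi(1-z)\sin\pi z$, so it is positive on $[0,1)$. Hence $1/r$ is analytic and bounded in a fixed complex neighborhood of $[0,1-\gamma]$.

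Put $f_j=1/\rho_j$ and $g_j=\hat\psi_{j-k}$. For $q\le s$, Cauchy's estimate gives
$$|\nabla^qf_j|\le Cq!\,(C/N)^q\le C(Cs/\Omega)^q\le C(C/h)^q,$$
provided that the indices involved lie in $[\gamma\Omega,(1-\gamma)\Omega]$. In the Leibniz formula
$$\nabla^s(fg)_j=\sum_{q=0}^s\binom sq(\nabla^qf)_j(\nabla^{s-q}g)_{j-q},$$
the nonzero terms involve only indices in $[k-sh,\,k+sh+s]\subset[\gamma\Omega,(1-\gamma)\Omega]$. By (3.1), $\|fg\|_1\le C$ and $\|\nabla^s(fg)\|_1\le C(C/h)^s$. The lemma now follows from
$$\Lambda(x)=\sum_jf_jg_je^{\mathrm ijx},\qquad(1-e^{\mathrm ix})^s\Lambda(x)=\sum_j\nabla^s(fg)_je^{\mathrm ijx},$$
and $|1-e^{\mathrm ix}|\ge\langle\operatorname{Re}x\rangle/\pi$. ∎

For given $\Omega$, define the frequency band
$$\mathcal B=\{k\in\mathbb Z:\ 2\gamma\Omega\le|k|\le(1-2\gamma)\Omega\}.$$

**Theorem 3.2.** *Let $\Phi$ be $\varepsilon$-regular, $R\ge C$, $\theta_*\in[\beta+\varepsilon w,\alpha-\varepsilon w]$ and $\Omega=\Omega(\theta_*)$. There is a real trigonometric polynomial $\psi$, with $\psi(0)=1$ and $|\psi(x)|\le Ce^{-cR}$ for $\langle x\rangle\ge\varepsilon w$, that has the following property. For every $k\in\mathcal B$, some complex linear combination $P_k$ of $p_0,\dots,p_{M-1}$ satisfies $|P_k|\le C$ on $[a,b]$ and*
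$$
\big|F_d(P_k)(\cos\theta)-e^{\mathrm ik(\theta-\theta_*)}\psi(\theta-\theta_*)\big|\le Ce^{-cR},\qquad0\le\theta\le\pi. \tag{3.2}
$$

*Proof.* By conjugation we may assume $k>0$. Let $\eta=\eta_0w$, where $\eta_0\le\varepsilon/6$ is fixed below. Put
$$h=\lceil eC_0/\eta\rceil,\qquad s=\lfloor\gamma\Omega/(2h)\rfloor\ge c\eta_0R-1,\qquad\psi=\psi_{h,s},$$
and take $\Lambda$ from Lemma 3.1. For real $x$ with $\langle x\rangle\ge\eta$, both $|\psi(x)|$ and $|\Lambda(x)|$ are at most $C_0e^{-s}$. Cauchy's estimate on discs of radius $1/\Omega\le\eta$ gives
$$|\Lambda'(x)|\le C\Omega e^{(1-\gamma)\Omega|\operatorname{Im}x|},$$
with an additional factor $e^{-s}$ if $\langle\operatorname{Re}x\rangle\ge2\eta$.

We estimate the derivative of $g(z)=\Lambda(\Theta(z)-\theta_*)$ for $\phi=\operatorname{Re}z\in[0,\pi]$ and $|\operatorname{Im}z|\le\tau$, where $\tau\le\varepsilon\eta_0$. On this rectangle,
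$$|\Theta(z)-\Theta(\phi)|\le\eta,\qquad|\operatorname{Im}\Theta(z)|\le\tau\Theta'(\phi)+Cw\tau^2.$$

*Case I: $|\Theta(\phi)-\theta_*|<3\eta$.* By (2.5), $\Theta'(\phi)\le1/\Phi'(\theta_*)+C\eta_0w$. Since $\Omega\le M\Phi'(\theta_*)$ and $\Omega w\le CM$,
$$(1-\gamma)\Omega|\operatorname{Im}\Theta(z)|\le(1-\gamma)M\tau+CM\tau(\eta_0+\tau).$$
Fix $\eta_0$ so small that the right side is at most $(1-\gamma/2)M\tau$. Then $|g'(z)|\le CRe^{(1-\gamma/2)M\tau}$.

*Case II: $|\Theta(\phi)-\theta_*|\ge3\eta$.* Here $|g'(z)|\le CRe^{CR\tau-s}$. Fix $\tau$ so small that this is at most $CRe^{-s/2}$. The vertical sides of the rectangle belong to this case.

The cosine coefficients of $g$ on $[0,\pi]$ are $g_j=-\frac2{\pi j}\int_0^\pi g'(\phi)\sin j\phi\,d\phi$ for $j\ge1$. Move the integral of $g'e^{\mathrm ij\phi}$ to the upper boundary of the rectangle, and that of $g'e^{-\mathrm ij\phi}$ to the lower boundary. This yields
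$$|g_j|\le CR\big(j^{-1}e^{(1-\gamma/2)M\tau-j\tau}+j^{-2}e^{-s/2}\big).$$
Since $M\ge R$, we obtain $\sum_{j\ge M}|g_j|\le Ce^{-cR}$. Thus the partial sum $P_k=\frac12g_0+\sum_{1\le j<M}g_jp_j$ satisfies $|P_k(\cos\theta)-\Lambda(\theta-\theta_*)|\le Ce^{-cR}$ on $[\beta,\alpha]$. In particular, $|P_k|\le C$.

Outside $[\beta,\alpha]+2\pi\mathbb Z$ we have $|\Lambda(\theta-\theta_*)|\le C_0e^{-s}$. Therefore, for all real $\theta$,
$$|\widetilde P_k(\theta)-\Lambda(\theta-\theta_*)-\Lambda(-\theta-\theta_*)|\le Ce^{-cR}.$$
Apply $J$, which does not increase the supremum norm. For $\theta\in[0,\pi]$, the reflected term has modulus $|\psi(\theta+\theta_*)|\le e^{-s}$, because $\langle\theta+\theta_*\rangle\ge\varepsilon w$. This proves (3.2). ∎

## 4. Convergence below the critical density

In this section $\Phi$ is $\varepsilon$-regular. We fix an index $i$ with $\theta_i\in[\beta+\varepsilon w,\alpha-\varepsilon w]$, and put
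$$I=[\theta_i-\varepsilon w,\ \theta_i+\varepsilon w],\qquad\Omega=\Omega(\theta_i).$$
We assume that, for an integer $m\ge1$ and a number $\nu>0$,
$$
\theta_{j+m}-\theta_j\ge m/\nu\qquad\text{whenever }\theta_j,\theta_{j+m}\in I. \tag{4.1}
$$
Thus $\nu$ bounds the local density, and $m$ bounds the size of a cluster. We also assume one of the conditions
$$
m\le(1-\varepsilon)\ell\quad\text{and}\quad\nu\le(1-\varepsilon)\,\ell\,\Omega/\pi, \tag{4.2}
$$
$$
m=\ell=1\quad\text{and}\quad\nu\le(1-\varepsilon)\,\Omega/(2\pi). \tag{4.3}
$$
Then $\ell$ and the number of angles in $I$ are both at most $K=C\ell R$.

We use two classical results.

- *The Montgomery–Vaughan inequality* [15]. If the points $\phi_j$ are separated by $\Delta$ modulo $2\pi$, then all eigenvalues of the matrix $\big(\sum_{k=1}^Le^{\mathrm ik(\phi_j-\phi_{j'})}\big)_{j,j'}$ lie in $[L-2\pi/\Delta,\ L+2\pi/\Delta]$.
- *The Rado–Horn theorem* [4]. A finite family of vectors splits into $\ell$ linearly independent families if every subfamily $T$ has rank at least $|T|/\ell$.

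Let $B=|\mathcal B|$. Let $\zeta(\theta)\in\mathbb R^B$ be the unit vector with entries $\sqrt{2/B}\cos k\theta$ and $\sqrt{2/B}\sin k\theta$ for $0<k\in\mathcal B$, and put $\zeta_j=\zeta(\theta_j)$.

**Lemma 4.1.** *Assume (4.1) and (4.2). There is a choice of $\gamma=\gamma(\varepsilon)$ for which the following holds when $R\ge C$. For every set $T$ of indices with angles in $I$, the matrix $(\zeta_j)_{j\in T}$ has at least $(1+\varepsilon/2)|T|/\ell$ singular values not less than $K^{-C}$.*

*Proof.* Put $e_k=(e^{\mathrm ik\theta_j})_{j\in T}$. For finite $Y\subset\mathbb Z$ and a parameter $0<\tau<\gamma$, define
$$G_Y=\sum_{k\in Y}e_ke_k^H,\qquad\mathcal L(Y)=\log\det\big(\mathrm{Id}+G_Y/(\tau B)\big).$$
The matrix $G_{\mathcal B}/B$ is the Gram matrix of $(\zeta_j)_{j\in T}$.

Translating $Y$ conjugates $G_Y$ by a unitary diagonal matrix, so it does not change $\mathcal L(Y)$. Adding $k$ to $Y$ increases $\mathcal L$ by $\log(1+e_k^H(\tau B\,\mathrm{Id}+G_Y)^{-1}e_k)$, and this gain decreases as $Y$ grows. Hence the increments
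$$a_q=\mathcal L(\{1,\dots,q\})-\mathcal L(\{1,\dots,q-1\})$$
are nonnegative and nonincreasing.

The band $\mathcal B$ consists of $L$ consecutive integers with the central $H=L-B$ removed. Here $L\le2\Omega$, $L=2\Omega(1-O(\gamma))$ and $H/B=O(\gamma)$, with absolute implied constants. Adding the elements of $\mathcal B$ in increasing order gives
$$
\mathcal L(\mathcal B)\ge\sum_{q=1}^La_q-\sum_{q=B/2+1}^{B/2+H}a_q\ge\Big(1-\frac{2H}B\Big)\sum_{q=1}^La_q. \tag{4.4}
$$

Let $\omega=\max\{\pi\nu/m,\Omega\}$ and $L_1=\lceil2(1+\gamma)\omega\rceil\ge L$. By (4.2), $m\omega\le(1-\varepsilon)\ell\Omega$. Some residue class modulo $m$ contains at least $|T|/m$ indices of $T$, and by (4.1) their angles are separated by $\pi/\omega$. The Montgomery–Vaughan inequality shows that the corresponding principal submatrix of $G_{\{1,\dots,L_1\}}$ has all eigenvalues at least $2\gamma\omega\ge\gamma B$. Therefore
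$$\sum_{q=1}^La_q\ge\frac L{L_1}\sum_{q=1}^{L_1}a_q\ge\frac L{L_1}\frac{|T|}m\log\frac\gamma\tau\ge\frac{1-O(\gamma)}{1-\varepsilon}\,\frac{|T|}\ell\log\frac\gamma\tau.$$
Together with (4.4), a sufficiently small $\gamma$ gives $\mathcal L(\mathcal B)\ge(1+\varepsilon)\frac{|T|}\ell\log(\gamma/\tau)$.

Suppose that exactly $r_T$ eigenvalues of the Gram matrix are at least $\tau/\ell$. Since none exceeds $K$,
$$\mathcal L(\mathcal B)\le r_T\log(1+K/\tau)+|T|/\ell.$$
Taking $\tau=K^{-C}$ with $C$ large yields $r_T\ge(1+\varepsilon/2)|T|/\ell$. ∎

The next lemma is a quantitative form of the Rado–Horn theorem. Leave-one-out distances are a standard tool for random tensor products; see, e.g., [1].

**Lemma 4.2.** *Let $K\ge\max\{\ell,2\}$ and $\sigma,\delta\in(0,1)$. Let $\zeta_j$ be at most $K$ real unit vectors such that every subfamily $T$ has at least $(1+\varepsilon/2)|T|/\ell$ singular values not less than $\sigma$. Let $v_j\in\mathbb R^\ell$ be independent standard Gaussian vectors, and put $z_j=v_j\otimes\zeta_j$. Then, with probability at least $1-\delta$,*
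$$\Delta_j:=\operatorname{dist}\big(z_j,\operatorname{span}\{z_q:q\ne j\}\big)\ge(\sigma\delta/K)^{C\log K}\qquad\text{for all }j.$$

*Proof.* Split the $\zeta_j$ into $\ell$ independent families by the Rado–Horn theorem. The $z_j$ are independent when each $v_j$ is the coordinate vector labeled by its family. Their Gram determinant is thus a nonzero polynomial in the $v_j$, so they are independent almost surely.

Put $Z_j=\mathrm{Id}_\ell\otimes\zeta_j$, so that $z_j=Z_jv_j$. Write
$$
Z_j=\sum_{q\ne j}z_qc_{qj}^T+W_j, \tag{4.5}
$$
where $c_{qj}\in\mathbb R^\ell$ and the columns of $W_j$ are orthogonal to all $z_q$ with $q\ne j$. The vectors $c_{qj}$ and the matrix $W_j$ are independent of $v_j$.

Let $\eta=\delta/(2K^2)$. A standard normal variable has modulus below $\eta$ with probability at most $\eta$. By this fact, Markov's inequality and a union bound, with probability at least $1-\delta$ we have, for all $q\ne j$,
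$$|c_{qj}^Tv_j|\ge\eta\|c_{qj}\|,\qquad\|W_jv_j\|\ge\eta\|W_j\|,\qquad\|z_j\|\le1/\eta.$$
The vector $W_jv_j=z_j-\sum_{q\ne j}(c_{qj}^Tv_j)z_q$ has norm $\Delta_j$. By the definition of $\Delta_q$, its norm is also at least $|c_{qj}^Tv_j|\Delta_q$. Hence
$$
\|c_{qj}\|\le\frac{\Delta_j}{\eta\Delta_q},\qquad\|W_j\|\le\frac{\Delta_j}\eta. \tag{4.6}
$$

Put $D=2K^2/(\sigma\eta^2)$ and $T_k=\{j:\Delta_j\le D^{-k}\}$ for $k\ge0$. If $j\in T_{k+1}$ and $q\notin T_k$, then $\Delta_j/\Delta_q\le1/D$ and $\Delta_j\le1/D$. By (4.5) and (4.6), $Z_j$ is within $K/(\eta^2D)$ of a matrix whose columns lie in $\operatorname{span}\{z_q:q\in T_k\}$.

It follows that $(Z_j)_{j\in T_{k+1}}$ is within $K^{3/2}/(\eta^2D)<\sigma$ of a matrix of rank at most $|T_k|$. Up to a column permutation, this matrix is $\mathrm{Id}_\ell\otimes(\zeta_j)_{j\in T_{k+1}}$, which has at least $(1+\varepsilon/2)|T_{k+1}|$ singular values not less than $\sigma$. Thus
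$$|T_k|\ge(1+\varepsilon/2)|T_{k+1}|.$$
Since $|T_0|\le K$, the set $T_k$ is empty for $k>\log K/\log(1+\varepsilon/2)$, which proves the lemma. ∎

We can now establish the first main result.

**Theorem 4.3.** *Let $\Phi$ be $\varepsilon$-regular, $R\ge C$ and $\theta_i\in[\beta+\varepsilon w,\alpha-\varepsilon w]$. Assume (4.1) and either (4.2) or (4.3). Let $V$ have independent standard Gaussian entries, let $\delta\in(0,1)$, and put*
$$\Gamma=\exp\big(C\log(\ell R)\log(\ell R/\delta)\big).$$
*With probability at least $1-\delta$, there is a vector $y$ such that*
$$
\|y\|\le\Gamma,\qquad\|Sy-x_i\|\le\Gamma\|V\|_Fe^{-cR}. \tag{4.7}
$$
*Consequently, every perturbation $E$ of $S$ satisfies*
$$\sin\angle\big(x_i,\mathcal R(S+E)\big)\le\Gamma\big(\|V\|_Fe^{-cR}+\|E\|\big).$$

*Proof.* The vectors $v_j$ are independent standard Gaussian vectors. We first find $Q(\theta)=\sum_{k\in\mathcal B}\hat Q_ke^{\mathrm ik(\theta-\theta_i)}$, with $\hat Q_k\in\mathbb C^\ell$, such that
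$$
v_j^TQ(\theta_j)=\delta_{ij}\quad(\theta_j\in I),\qquad\sum_k\|\hat Q_k\|\le\Gamma. \tag{4.8}
$$

*Case I: (4.2) holds.* By Lemmas 4.1 and 4.2, with probability at least $1-\delta$ there is a vector $f$ with $z_j^Tf=\delta_{ij}$ for $\theta_j\in I$ and $\|f\|=1/\Delta_i\le\Gamma$. Take $Q(\theta)=(\mathrm{Id}_\ell\otimes\zeta(\theta))^Tf$. Then $\sum_k\|\hat Q_k\|^2=\|f\|^2/B$, and the Cauchy–Schwarz inequality gives (4.8).

*Case II: (4.3) holds.* Take $\gamma=\varepsilon/10$ and use only the positive half of $\mathcal B$, which contains at least $(1-4\gamma)\Omega-1$ consecutive integers. By the Montgomery–Vaughan inequality, the Gram matrix of the conditions $Q(\theta_j)=\delta_{ij}/v_i$ has all eigenvalues at least $\varepsilon\Omega/2$. The minimum norm solution satisfies $\sum_k|\hat Q_k|\le C/|v_i|$, and $|v_i|\ge\delta$ with probability at least $1-\delta$. This gives (4.8).

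In both cases, apply Theorem 3.2 with $\theta_*=\theta_i$, and let $y$ be the coefficient vector of $P=\operatorname{Re}\sum_k\hat Q_kP_k$. By (2.4), $\|y\|\le C\Gamma$ and
$$\big|x_j^TSy-\psi(\theta_j-\theta_i)\,v_j^T\operatorname{Re}Q(\theta_j)\big|\le C\Gamma\|v_j\|e^{-cR}\qquad\text{for all }j.$$
The subtracted term equals $\delta_{ij}$ if $\theta_j\in I$. Otherwise its modulus is at most $C\Gamma\|v_j\|e^{-cR}$. Summing the squares and enlarging the constant in $\Gamma$ proves (4.7). The last assertion follows by considering $(S+E)y$. ∎

**Remark 4.4.** Nothing is assumed about the eigenvalues outside $I$, so the gap $\Delta_{\min}$ of [7] does not appear. The error is exponentially small once $R$ is large compared with $\log\Gamma+\log\|V\|_F$, although the individual moments converge only algebraically.

**Remark 4.5.** If $\sin\angle(x_i,\mathcal U)\le\kappa<1$, then $\mathcal U$ contains a unit vector $z$ with $\|(A-\cos\theta_i\,\mathrm{Id})z\|\le2\kappa$. Hence some Ritz value is within $2\kappa$ of $\cos\theta_i$, and the corresponding refined Ritz vector [8] has residual norm at most $4\kappa$.

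## 5. The moment matrix above the critical density

### 5.1. The local numerical rank

We need a form of the classical count of degrees of freedom of band-limited functions (cf. [13]) with an exponentially small remainder.

**Lemma 5.1.** *Let $\gamma\in(0,1)$ and $D>0$, and let $Y$ be an interval with $0<|Y|\le\pi$. There is a space $\mathcal W$ of bounded real functions on $Y$ with $\dim\mathcal W\le(1+5\gamma)D|Y|/\pi+3$ and the following property. Every real trigonometric polynomial $f$ of degree at most $D$ with $|f|\le1$ is within $C_\gamma e^{-c_\gamma D|Y|}$ of $\mathcal W$, uniformly on $Y$.*

*Proof.* Put $\eta=\gamma|Y|$, $h=\lceil e\pi/\eta\rceil$ and $s=\lfloor\gamma D/h\rfloor$. If $s<2$, then $D|Y|\le C_\gamma$ and $\mathcal W=\{0\}$ suffices.

Otherwise let $\psi=\psi_{h,s}$ and $D'=\lfloor D\rfloor+sh$. Let $\phi_j$ be $2D'+1$ equispaced nodes on the circle, with trigonometric cardinal functions $L_j$. These satisfy $|L_j|\le1$. Interpolating $f(\cdot)\psi(\cdot-x)$ and evaluating at $x$ gives
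$$f(x)=\sum_jf(\phi_j)\,\psi(\phi_j-x)L_j(x).$$
Let $\mathcal W$ be spanned by the functions $\psi(\phi_j-x)L_j(x)$ whose nodes are within $\eta$ of $Y$. Their number obeys the stated bound. By (3.1), the remaining terms sum to at most
$$e^{-s}\sum\big(\eta/\langle\phi_j-x\rangle\big)^2\le C(1+D|Y|)e^{-s}.$$
Since $s\ge c_\gamma D|Y|-1$, the lemma follows. ∎

**Theorem 5.2.** *Let $\Phi$ be $\varepsilon$-regular and $R\ge C$. Let $I\subset[\beta+\varepsilon w,\alpha-\varepsilon w]$ be an interval with $|I|\ge\varepsilon w$, and put*
$$\kappa_I=\frac\ell\pi\int_I\Omega(\theta)\,d\theta.$$
*Let the columns of $X_I$ be the $n_I$ eigenvectors with angles in $I$. For every $A$ and every $V$, there is a matrix $E$ such that*
$$
\|E\|\le C\sqrt M\,\|V\|_Fe^{-cR},\qquad\operatorname{rank}X_I^T(S+E)\le(1+\varepsilon)\kappa_I. \tag{5.1}
$$
*If $n_I\ge(1+2\varepsilon)\kappa_I$, then $\mathcal R(S+E)$ is orthogonal to a subspace of $\mathcal R(X_I)$ of dimension at least $\varepsilon n_I/2$. In that case some $x_j$ with $\theta_j\in I$ satisfies*
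$$
\|Sy-x_j\|+\|E\|\,\|y\|\ge\sqrt{\varepsilon/2}\qquad\text{for all }y. \tag{5.2}
$$

*Proof.* We construct a space $\mathcal W$ of dimension at most $(1+\varepsilon)\kappa_I/\ell$ that approximates each $J\widetilde p_k$, $k<M$, on $I$ within $Ce^{-cR}$.

Let $\gamma\le\varepsilon$ be small. Split $I$ into equal subintervals of length between $\gamma w/2$ and $\gamma w$. Consider one of them, $I_0$, and let $I_1$ be its enlargement by $\eta=\gamma|I_0|$ on each side. By (2.5), $\Phi'$ varies on $I_1$ by a factor of at most $1+C\gamma$. Thus
$$
\min\{d|I_0|,\ M|\Phi(I_1)|\}\le(1+C\gamma)\int_{I_0}\Omega. \tag{5.3}
$$

*Case I: the minimum is $d|I_0|$.* Each $J\widetilde p_k$ has degree at most $d$ and is bounded by $1$. Apply Lemma 5.1 with $D=d$ and $Y=I_0$.

*Case II: the minimum is $M|\Phi(I_1)|$.* Write $\widetilde p_k=g_1+g_2$, where $g_1$ is the restriction of $\widetilde p_k$ to $I_1$. Apply Lemma 5.1 to $\cos k\phi$ in the variable $\phi=\Phi(\theta)$, with $D=M$ and $Y=\Phi(I_1)$. Extend the functions of the resulting space by zero and apply $J$. The image approximates $Jg_1$ within $C_\gamma e^{-c_\gamma M}$.

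The function $g_2$ is bounded by $1$. Its support has measure at most $2w$ and lies at distance at least $\eta$ from $I_0$ modulo $2\pi$. For large $R$ we have $\alpha_d\le\eta/4$. If $\phi$ is in this support and the complex number $\theta$ is within $\eta/2$ of $I_0$, then
$$|\cos(\theta-\phi)-\cos\alpha_d|=2\Big|\sin\frac{\theta-\phi+\alpha_d}2\,\sin\frac{\theta-\phi-\alpha_d}2\Big|\ge2\Big(\frac\eta{4\pi}\Big)^2.$$
Hence (2.2) gives
$$Jg_2(\theta)=f_0(\theta)+f_1(\theta)\cos N\theta+f_2(\theta)\sin N\theta,$$
where $f_0,f_1,f_2$ are analytic in that neighborhood and bounded by $CwN^{-3}\eta^{-4}\le C_\gamma$. By Bernstein's theorem on polynomial approximation of analytic functions, each is within $C_\gamma e^{-c_\gamma M}$ on $I_0$ of a polynomial in $\theta$ of degree at most $\gamma^2M$. This adds at most $3(\gamma^2M+1)\le C\gamma\int_{I_0}\Omega+3$ dimensions.

By (5.3), in both cases the space used on $I_0$ has dimension at most $(1+C\gamma)\pi^{-1}\int_{I_0}\Omega+6$. Let $\mathcal W$ be the direct sum of these spaces. There are at most $2/\gamma$ subintervals, and $\int_I\Omega\ge cR$. Choosing first $\gamma$ small and then $R$ large gives the required $\mathcal W$.

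Row $j$ of $X_I^TS$ is $(J\widetilde p_k(\theta_j)\,v_j^T)_{k<M}$. Replace each $J\widetilde p_k$ by its approximant from $\mathcal W$. The new matrix has rank at most $\ell\dim\mathcal W$, and the change has Frobenius norm at most $C\sqrt M\|V\|_Fe^{-cR}$. Taking $E$ to be $X_I$ times this change proves (5.1).

If $n_I\ge(1+2\varepsilon)\kappa_I$, the rank in (5.1) is at most $(1-\varepsilon/2)n_I$, which gives the orthogonal subspace. The sum of $\cos^2\angle(x_j,\mathcal R(S+E))$ over $\theta_j\in I$ is at most this rank. Thus some $x_j$ is at distance at least $\sqrt{\varepsilon/2}$ from $\mathcal R(S+E)$, and (5.2) follows. ∎

**Remark 5.3.** The block $V$ is arbitrary, so the theorem applies to each sweep of the restarted algorithms in [7, 9]. Its constants do not depend on $d$, so letting $d\to\infty$ extends it to exact moments. It is a stability barrier for a single search subspace. It does not exclude convergence in exact arithmetic through exponentially large coefficients, nor methods that accumulate eigenvectors from different sweeps.

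### 5.2. A single starting vector

Condition (4.3) allows only half of the density that Theorem 5.2 permits. We now show that, as a condition on $d$, it cannot be improved.

**Theorem 5.4.** *Fix $[a,b]$ and any phase. Let the eigenvalues of $A$ be the zeros of the Chebyshev polynomial $T_n$. Let $\ell=1$, assume $v_j\ne0$ for all $j$, and let $n\le d\le2n-n^{1/3}-1$. For all large $n$, every $\theta_i\in[\beta,\alpha]$, and all $M$ and $y$,*
$$
\frac{\|Sy-x_i\|}{\min_j|v_j|}+\sqrt M\,\|y\|\,e^{-cn^{1/3}}\ge\frac{c\,n^{-4}}{|v_i|},
$$
*where $c$ depends only on $a$ and $b$.*

*Proof.* Put $s=\lfloor n^{1/3}\rfloor$, $\psi(\theta)=\cos^{2s}(\theta/2)$ and $\chi=J^{-1}\psi$. The coefficients $\hat\psi_k$ form a centered binomial distribution with fourth moment at most $s^2$. The second moment bound for $u_d$ in [7, Section 3] gives $0\le1-\rho_k\le Ck^2/N^2$. Thus $|\chi|\le2$, and
$$\chi=2\psi-J\psi+(\mathrm{Id}-J)^2\chi,\qquad|(\mathrm{Id}-J)^2\chi|\le Cs^2n^{-4}\le Cn^{-10/3}.$$
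We have $\psi\le e^{-cs}$ on $[\beta,\pi]$ and $\psi\ge\frac34$ on $[-s^{-1/2},s^{-1/2}]$. By (2.2),
$$J\psi(\theta_i)\ge cn^{-3}\int_{|\phi|\le s^{-1/2}}\big(1+\cos N(\theta_i-\phi)\big)\,d\phi\ge cn^{-19/6}.$$
Hence $|\chi(\theta_i)|\ge cn^{-19/6}$ for large $n$.

Let $P=\sum_ky_kp_k$ and $f=J\widetilde P$. The product $f\chi$ is an even trigonometric polynomial of degree at most $2n-1$. Gauss–Chebyshev quadrature and the symmetry of $J$ give
$$\frac\pi n\sum_jf(\theta_j)\chi(\theta_j)=\int_0^\pi f\chi\,d\theta=\int_\beta^\alpha P(\cos\theta)\psi(\theta)\,d\theta.$$
The right side has modulus at most $\pi\sqrt M\|y\|e^{-cs}$. By (2.4), $f(\theta_j)=(\delta_{ij}+x_j^T(Sy-x_i))/v_j$. Therefore
$$\frac{|\chi(\theta_i)|}{|v_i|}\le2\sqrt n\,\frac{\|Sy-x_i\|}{\min_j|v_j|}+n\sqrt M\|y\|e^{-cs},$$
and the result follows. ∎

Here $\nu=n/\pi$. Take a regular phase, let $M$ be a large multiple of $n$ so that $\Omega=d$, and let $V$ be Gaussian. For eigenvalues away from $a$ and $b$, Theorem 4.3 gives (4.7) when $d\ge2n/(1-\varepsilon)$. Theorem 5.4 rules out (4.7), with probability tending to one, when $n\le d\le(2-\varepsilon)n$. The obstruction is the tail $J\psi(\theta_i)$ of the Jackson kernel. For the same matrix and $\ell=2$, condition (4.2) requires only $d\ge n/(2-2\varepsilon)$, so about half as many matrix-vector products suffice.

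## 6. The choice of the subspace dimension and the moments

Fix $[a,b]$, a regular phase, a block size $\ell\ge2$, and a positive continuous probability density $f$ on $[a,b]$. Let the eigenvalues of $A$ in $[a,b]$ be the solutions of
$$\int_\lambda^bf(t)\,dt=\frac{j-1/2}{n_{ev}},\qquad j=1,\dots,n_{ev}.$$
The other eigenvalues are arbitrary. Let $n_{ev}\to\infty$, with $\log n=o(n_{ev})$ and
$$M\ell/n_{ev}\to\mu\in(0,\infty),\qquad d\ell/n_{ev}\to\xi\in(0,\infty].$$
For $t=\cos\theta\in(a,b)$, define
$$\xi_*(t)=\pi f(t)\sqrt{1-t^2},\qquad\mu_*(t)=\xi_*(t)/\Phi'(\theta).$$

**Theorem 6.1.** *In this setting the following hold, with constants independent of $n_{ev}$.*

1. *Let $Y\subset(a,b)$ be compact, with $\mu>\mu_*$ and $\xi>\xi_*$ on $Y$, and let $V$ be Gaussian. With probability tending to one, every $x_j$ with eigenvalue in $Y$ has a vector $y$ such that $\|y\|\le e^{C\log^2n_{ev}}$ and $\|Sy-x_j\|\le e^{-cn_{ev}}$.*
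2. *Suppose that $\mu<\mu_*(t)$ or $\xi<\xi_*(t)$, and fix a neighborhood of $t$. For large $n_{ev}$ and every $V$, there is a matrix $E$ with $\|E\|\le e^{-cn_{ev}}\|V\|$ such that $\mathcal R(S+E)$ is orthogonal to a subspace of dimension at least $cn_{ev}$ of the invariant subspace belonging to that neighborhood.*

*Proof.* The angles are the quantiles of the density $n_{ev}\xi_*(\cos\theta)/\pi$. Moreover, $R\asymp n_{ev}$, and $\ell\,\Omega(\theta)/n_{ev}\to\min\{\xi,\mu\Phi'(\theta)\}$ locally uniformly on $(\beta,\alpha)$.

For part 1, continuity and compactness give an $\varepsilon$ for which (4.1) and (4.2) hold with $m=1$ at every eigenvalue in $Y$, once $n_{ev}$ is large. Apply Theorem 4.3 with $\delta=n_{ev}^{-2}$ and take a union bound. By Markov's inequality, $\|V\|_F^2\le\ell\,n\,n_{ev}$ with probability tending to one.

For part 2, continuity gives a short interval $I$ around $\arccos t$ and an $\varepsilon$ such that $n_I\ge(1+2\varepsilon)\kappa_I$ for large $n_{ev}$. Apply Theorem 5.2. ∎

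### 6.1. The Chebyshev moments

For the phase (2.3), $\mu_*(t)=\pi f(t)\sqrt{(t-a)(b-t)}$. The degree rule of [7] is derived for equally spaced eigenvalues, that is, $f=1/(b-a)$. In that case
$$\mu_*(t)=\frac\pi2\sqrt{1-x^2},\qquad x=\frac{2t-a-b}{b-a}.$$
Thus one sweep resolves every compact subset of $(a,b)$ if, with a fixed relative margin,
$$
M\ell>\frac\pi2\,n_{ev},\qquad d\ell>\frac{\pi\,n_{ev}}{b-a}\max_{[a,b]}\sqrt{1-t^2}. \tag{6.1}
$$
Neither constant can be lowered. If $\mu<\pi/2$, the region $|x|<\sqrt{1-(2\mu/\pi)^2}$ cannot be resolved stably, whatever $d$ and $V$. This region covers about 77% of the interval for $\mu=1$ and about 30% for $\mu=1.5$.

These results are asymptotic, and we have made no numerical experiments. We note one agreement with published data. In the ten runs on stokes64 in [7] that compare constant and changing degrees, $n_{ev}=232$ and $w\approx0.100$. Only the run with $M=16$, $\ell=22$ and $d=310$ has $\ell dw/\pi<n_{ev}$, namely $\ell dw/\pi\approx217$. That run needed 12 restarts, while the others needed 5 to 8.

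### 6.2. Moments adapted to the eigenvalue density

Since $\int_\beta^\alpha\mu_*\Phi'\,d\theta=\pi=\int_\beta^\alpha\Phi'\,d\theta$, every phase has $\sup\mu_*\ge1$. Suppose that $f$ is positive and analytic on $[a,b]$, and take
$$p_k(t)=\cos\Big(k\pi\int_t^bf\Big).$$
The phase $\Phi(\theta)=\pi\int_{\cos\theta}^bf$ is regular, and $\Phi'=\xi_*$. Hence $\mu_*\equiv1$, and part 1 of Theorem 6.1 holds for every $\mu>1$, with the condition on $d$ unchanged.

For equally spaced eigenvalues these moments are $p_k(t)=\cos\big(k\pi(b-t)/(b-a)\big)$. They reduce the critical subspace dimension in (6.1) by the factor $\pi/2$, and they require changing only the scalar coefficients in the algorithm of [7].

## 7. Conclusion

We have determined the critical eigenvalue density of the CJ–SS–RR method for large $M$ and $d$, away from the ends of the interval. Below it, under the spacing conditions (4.1) and (4.2), a Gaussian block gives exponential accuracy in one sweep. Above it, no starting block gives a stable search subspace. For equally spaced eigenvalues, the Chebyshev moments need the oversampling factor $\pi/2$, whereas adapted moments need only a factor larger than one. A single starting vector needs twice the critical degree in the worst case.

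Our constants are not explicit, so the value of $M$ at which the transition becomes sharp in practice is not determined here. Eigenvalues in the margin near $a$ and $b$ are covered only by running the method on a slightly larger interval on which the hypotheses hold.
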